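# VERIFIABLE NEURAL NETWORKS FOR DECISION TREES: TIGHT QUASI-POLYNOMIAL SIZE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision trees are converted into neural networks partly so that neural verification tools can be applied to them. Existing conversions preserve the decisions of the tree, but a verifier may be unable to prove these decisions on the network. We determine the cost of preserving the proofs as well. A ReLU network is called δ-complete for a tree if the triangle relaxation, the tightest single-neuron convex relaxation, certifies every convex input set on which the tree is constant with margin δ. For trees with $m$ leaves and margin $1/m$, we show that the worst-case size of the smallest such network is $m^{\Theta(\log m/\log\log m)}$. The upper bound is a training-free transformation for oblique trees in any dimension. The lower bound holds for axis-aligned trees and for networks of any depth with arbitrary real weights, and it needs no complexity assumption. If the depth is fixed, or merely bounded by a polynomial in $m$, the required size rises to $2^{m^{\Omega(1)}}$. Thus no polynomial-size conversion makes all robust properties of a tree provable by this relaxation, although a tree has a linear-size network and can itself be verified with $m$ linear programs.

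## 1 INTRODUCTION

Decision trees (DTs) with affine predicates are easy to verify. To decide whether a tree is constant on a polytope, it suffices to solve one linear program per leaf. They are also easy to express as neural networks (NNs). Anonymous (2027) converts a tree with $m$ leaves into a four-layer ReLU network with $O(m)$ neurons that agrees with the tree away from its decision boundaries. That work is motivated by access to NN verifiers, measures experimentally which verified properties survive, and proposes verification-aware conversion as future work.

Agreement of decisions does not settle this matter. Scalable verifiers replace each ReLU by a convex set, and two networks with the same decisions can have very different relaxations. This leads to the question studied here: *how large must a network be if its convex relaxation is to prove everything that is robustly true of the tree?*

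Let $N(m,\delta)$ be the least $N$ such that every DT with at most $m$ leaves has a δ-complete network with at most $N$ hidden neurons. Inputs are scaled to the unit ball, and the formal definition is in Section 3.

**Theorem 1.1.** *For every fixed $c\ge1$,*

$$N(m,m^{-c})=m^{\Theta(\log m/\log\log m)}.$$

*Moreover, for every fixed $C>0$ there is $c'>0$ such that, for all large $m$, some DT with at most $m$ leaves has no $(1/m)$-complete network of depth at most $m^C$ and size at most $2^{m^{c'}}$. Both lower bounds hold for axis-aligned trees with two classes and polyhedral input sets.*

The proof has three main parts:

- We construct δ-complete networks of size $(m/\delta)^{O(\log m/\log\log m)}$. The bound depends on neither the input dimension nor the angles between the predicates.
- We show that any network certifying a suitable family of input sets yields a way to remove a cube by halfspace cuts, each confined to the vicinity of one leaf.
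- We prove that, for a suitable tree, such a removal needs many cuts or many rounds.

## 2 RELATED WORK

**Decision trees to neural networks.** Encoding splits and leaves in successive layers goes back to Sethi (1990). Panda et al. (2026) give an exact encoding of oblique trees. Anonymous (2027) obtains fixed depth, with errors confined to a neighborhood of the decision boundaries whose width depends on a geometric constant $\kappa_{\mathcal S}$. More generally, two hidden layers can represent every ReLU network (Brunck et al., 2026). These results concern the computed function and give no guarantee on its relaxation.

**Expressivity under convex relaxations.** Salman et al. (2019) show that the triangle relaxation limits the precision of single-neuron methods, including interval propagation, DeepPoly and CROWN. Baader et al. (2020) prove that interval-certifiable networks are universal approximators, using constructions of exponential size. Wang et al. (2022) show that constructing such networks is computationally hard. Mirman et al. (2022) and Baader et al. (2024) exhibit functions for which no network has exact interval or triangle bounds, and Mao et al. (2026) study multi-neuron relaxations. We allow a positive margin, so that certifiable networks exist, and determine their size. We know of no earlier quasi-polynomial construction or superpolynomial lower bound for this problem on DTs.

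**Origins of the techniques.** Our cuts are a form of the concavity cuts of Tuy (1964). The upper bound is analogous to quasi-polynomial simulations of branching proofs by cutting planes (Dadush & Tiwari, 2020; Fleming et al., 2021). One search routine trades length against magnitude, as in Radzik's (1992) analysis of Newton's method. Composing a hard instance with an indexing gadget follows the lifting approach in proof complexity (Garg et al., 2018). The proofs themselves use only linear programming duality, Bang's plank theorem and a standard concentration inequality.

## 3 PRELIMINARIES

Write $\alpha(z)=\max\{z,0\}$ for the ReLU and $\|\cdot\|$ for the Euclidean norm.

**Neural Networks.** A network has $L$ nonempty hidden layers. Its state after layer $r$ is $\xi^r=(x,h^1,\dots,h^r)$. A neuron $j$ in layer $r$ computes $h_j=\alpha(z_j(\xi^{r-1}))$, where $z_j$ is affine. The class scores $y_c$ are affine functions of $\xi^L$. Skip connections and arbitrary real weights are therefore allowed. The *depth* is $L$, and the *size* $N\ge L$ is the number of hidden neurons.

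**Decision Trees.** An internal node $u$ of a DT $\mathcal S$ has a nonconstant affine predicate $p^u$, normalized to have a unit gradient. It sends $x$ left if $p^u(x)\le0$ and right otherwise. The decision $f_{\mathcal S}(x)$ is the label of the leaf reached. A leaf has one *literal* for each ancestor $u$, namely $p^u$ if its path goes left at $u$ and $-p^u$ otherwise. A leaf is *τ-valid* at $x$ if all its literals are at most $\tau$ at $x$.

**Triangle relaxation.** Let $T[l,u]=\operatorname{conv}\{(z,\alpha(z)):l\le z\le u\}$. For a nonempty compact convex input set $X$, put $C^0(X)=X$. For each neuron $j$ in layer $r$, let $[l_j,u_j]$ be the exact range of $z_j$ on $C^{r-1}(X)$, and define

$$C^r(X)=\big\{(\xi,h^r):\ \xi\in C^{r-1}(X),\ \ (z_j(\xi),h_j)\in T[l_j,u_j]\text{ for all }j\text{ in layer }r\big\}.\tag{1}$$

The network *certifies class $c$ on $X$* if $y_c>y_{c'}$ throughout $C^L(X)$ for every $c'\ne c$.

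**Definition 3.1** (δ-completeness). A set $X$ is *δ-robust for class $c$* if $f_{\mathcal S}=c$ at every point within distance $\delta$ of $X$. A network is *δ-complete* for $\mathcal S$ if, for every class $c$, it certifies $c$ on every nonempty compact convex subset of the unit ball that is δ-robust for $c$.

On a singleton the relaxation is exact, so a δ-complete network agrees with the tree away from its decision boundaries. The converse fails. Consider a tree that splits a scalar $x$ at zero and gives both leaves the same label. The four-layer conversion assigns this class the score $\alpha(\delta-\alpha(x))+\alpha(\delta-\alpha(-x))$. On $X=[-1,1]$, the relaxation allows both inner neurons to equal $1/2$ at $x=0$. For $\delta\le1/2$, all scores can then vanish and certification fails. The difficulty comes from input sets that meet several leaves.

## 4 δ-COMPLETE TRANSFORMATION FROM DECISION TREES TO NEURAL NETWORKS

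Let $\mathcal S$ have at most $m\ge16$ leaves, let $0<\delta\le1$, and set $\tau=\delta/(4m^2)$. We first replace the tree by a family of affine scores whose maximizer has the correct label. We then build a network whose relaxation can identify this label. The three lemmas of this section are proved in Appendix A.

### 4.1 CONSTRUCTION RULES

**Shifted predicates.** A point can nearly satisfy all literals of a leaf and still be far from its region. Moving the biases removes this dependence on the geometry.

**Lemma 4.1.** *There is a DT $\mathcal S'$ with at most $m$ leaves, whose literals have absolute value at most 4 on the unit ball, with the following property. If $\|x\|\le1$ and a leaf of $\mathcal S'$ is τ-valid at $x$, then its label equals $f_{\mathcal S}(x')$ for some $x'$ with $\|x'-x\|\le\delta$.*

**Locating a leaf.** A *query* is a finite indexed family of affine functions, and an *answer* selects one member. The answer is *accurate* at $x$ if the selected function is within $\tau$ of the maximum of the family at $x$. A *strategy* chooses each query from the earlier answers and finally outputs a leaf.

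**Lemma 4.2.** *There is a strategy that stops after $O(\log m/\log\log m)$ queries on every sequence of answers. If all answers are accurate at a point $x$ of the unit ball, it outputs a leaf of $\mathcal S'$ that is τ-valid at $x$. Each query has $m^{O(1)}$ members, bounded in absolute value by $(m/\tau)^{O(1)}$ on the unit ball.*

**Affine scores.** Let $\Pi$ be the set of complete answer sequences, and let $c(\pi)$ be the label of the leaf output on $\pi\in\Pi$.

**Lemma 4.3.** *There are affine functions $F_\pi$, $\pi\in\Pi$, and an integer $J$ such that $|F_\pi|\le J$ on the unit ball and $|\Pi|,J\le(m/\delta)^{O(\log m/\log\log m)}$. If $\|x\|\le1$ and $\{x\}$ is δ-robust for $c$, then*

$$F_\pi(x)\le\max_{\pi'}F_{\pi'}(x)-2\qquad\text{whenever }c(\pi)\ne c.\tag{2}$$

**Inhibition layers.** The network lowers a threshold by one unit per layer, and a class that crosses the threshold suppresses the others. Put $L=2J+1$, $g_{r,\pi}=F_\pi-J+r$ and $h_{0,\pi}=0$. For $r=1,\dots,L$, define

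$$h_{r,\pi}=\alpha\Big(g_{r,\pi}(x)-L\sum_{\pi':\,c(\pi')\ne c(\pi)}h_{r-1,\pi'}\Big),\qquad y_c=\sum_{\pi:\,c(\pi)=c}h_{L,\pi}.\tag{3}$$

### 4.2 COMPLETENESS GUARANTEE

**Theorem 4.4.** *The network in Equation 3 is δ-complete for $\mathcal S$ and has size $(m/\delta)^{O(\log m/\log\log m)}$.*

*Proof.* The size is $L|\Pi|$. Let $X$ be δ-robust for $c$. We show by induction on $r$ that, throughout $C^r(X)$,

$$h_{r,\pi}=0\ \text{ if }c(\pi)\ne c,\qquad h_{r,\pi}\ge\alpha(g_{r,\pi}(x))\ \text{ if }c(\pi)=c.$$

This holds for $r=0$, because $g_{0,\pi}\le0$. Now let $r\ge1$. If $c(\pi)=c$, the sum inside the ReLU vanishes by induction, and the claim follows from the lower sides of the triangle.

Suppose $c(\pi)\ne c$, and fix a state in $C^{r-1}(X)$ with input $x$. If $g_{r,\pi}(x)\le0$, the preactivation is nonpositive. Otherwise, let $\pi^*$ maximize $F_{\pi^*}(x)$. Equation 2 gives $c(\pi^*)=c$ and

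$$h_{r-1,\pi^*}\ge g_{r-1,\pi^*}(x)\ge g_{r,\pi}(x)+1>1.$$

Since $g_{r,\pi}\le L$, the preactivation is again nonpositive. Its upper bound on $C^{r-1}(X)$ is therefore at most zero, and Equation 1 forces $h_{r,\pi}=0$.

Finally, $g_{L,\pi}\ge1$ for all $\pi$. Hence $y_c\ge1$ on $C^L(X)$, and all other scores vanish. □

The skip connections are inessential. Each $F_\pi$ is a linear combination of the predicates of $\mathcal S'$, which can be carried through the layers by always-active neurons. The relaxation is exact on such neurons.

## 5 LOWER BOUND FOR ALL TRANSFORMATIONS

Fix integers $B\ge2$, $H\ge1$ and $Q\ge B^H$, and set $\varepsilon=1/(4BQ)$. We work on a cube and rescale to the unit ball at the end.

### 5.1 THE HARD TREE

**Base tree.** Let $\mathcal B$ be the complete $B$-ary tree with $H$ levels of internal nodes, and let $V$ be its set of internal nodes. Each node reads its own coordinate of a vector in $\mathbb R^V$. It chooses a child using the thresholds $3\varepsilon,5\varepsilon,\dots,(2B-1)\varepsilon$, implemented by binary splits. In particular, the value $2i\varepsilon$ leads to child $i$ and is at least $\varepsilon$ from every threshold.

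The base tree $\mathcal T$ has input $\omega=(\omega_0,\omega^-,\omega^+)\in\mathbb R\times\mathbb R^V\times\mathbb R^V$. It runs $\mathcal B$ on $\omega^-$ if $\omega_0\le0$, and on $\omega^+$ otherwise. It has $m_0=2B^H$ leaves. Its literals have absolute value at most 22 on the cube $K=[-21,21]^{1+2|V|}$.

Index the pairs consisting of a leaf of $\mathcal T$ and one of its literals by $\mathbb Z_\nu$, so that $m_0\le\nu\le m_0^2$. For a leaf $v$ and $k\in\mathbb Z_\nu$, let $\ell_{v,k}$ be the literal of pair $k$ if that pair belongs to $v$, and the zero function otherwise.

**Leaf tests.** Put

$$\gamma=\frac{\varepsilon}{2m_0},\qquad s=\Big\lceil(44/\gamma)^2\big(2B+\ln(2\nu m_0)\big)\Big\rceil.\tag{4}$$

The hard tree $\mathcal S$ has input $x=(\omega,e)$, with a coordinate $e_{v,i,k}$ for each leaf $v$ of $\mathcal T$, each $i\in\{1,\dots,s\}$ and each $k\in\mathbb Z_\nu$. It first routes $\omega$ to a leaf $v$ of $\mathcal T$. It then tests the coordinates $e_{v,i,k}$ in turn. It returns class 1 as soon as one exceeds $\gamma/2$, and class 2 if none does. This tree is axis-aligned and has $m_1=m_0(\nu s+1)=O(Q^{10})$ leaves.

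**Input sets.** Let $\Omega$ be the cube on which all coordinates of $x$ lie in $[-22,22]$. For $a,b\in\mathbb Z_\nu^s$, define

$$G_{a,v}(x)=\frac1s\sum_{i=1}^se_{v,i,a_i}-\gamma,\qquad X_a=\{x\in\Omega:\ G_{a,v}(x)\ge0\text{ for all }v\},\tag{5}$$

$$Y_b=\{(\omega,e):\ \omega\in K,\ \ e_{v,i,k}=\ell_{v,k-b_i}(\omega)\text{ for all }v,i,k\}\subseteq\Omega.\tag{6}$$

At every point of $X_a$, each leaf $v$ has a coordinate $e_{v,i,k}\ge\gamma$. Thus $X_a$ is $(\gamma/4)$-robust for class 1.

Next, perturb a point $(\omega,e)\in Y_b$ by at most $\gamma/4$, and let $v$ be the leaf of $\mathcal T$ that the perturbed point reaches. Then $\ell_{v,k}(\omega)\le\gamma/4$ for all $k$, so the perturbed coordinates $e_{v,i,k}$ are at most $\gamma/2$. Thus $Y_b$ is $(\gamma/4)$-robust for class 2.

### 5.2 SIZE AND DEPTH BOUNDS

**Definition 5.1** (Peeling). A *peeling* with $R$ rounds is a sequence $K=D_0\supseteq D_1\supseteq\dots\supseteq D_R=\varnothing$. The set $D_r$ is obtained from $D_{r-1}$ by imposing finitely many affine inequalities $A\ge0$, called *cuts*. Each cut of round $r$ is assigned a leaf $v$ of $\mathcal T$. It must hold at every point of $D_{r-1}$ where some literal of $v$ is at least $\varepsilon$.

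A cut may therefore remove only points that nearly satisfy all literals of one leaf.

**Lemma 5.2.** *Suppose that a network of depth $L$ and size $N<2^{B-1}$ certifies class 1 on every $X_a$ and class 2 on every $Y_b$. Then there is a peeling with at most $L+1$ rounds and at most $2N+1$ cuts.*

The proof chooses, for each neuron, bounds that are provable on many sets $X_a$. Their dual certificates use the inequalities $G_{a,v}\ge0$. By concentration, on a suitable $Y_b$ these inequalities approximate every individual literal of a leaf. Imposing the chosen bounds on the relaxation of $Y_b$ then produces valid cuts.

**Lemma 5.3.** *Every peeling with fewer than $2^B$ cuts has at least $2Q^H$ rounds.*

These lemmas are proved in Appendices B and C.

**Theorem 5.4.** *For all integers $B\ge2$, $H\ge1$ and $Q\ge B^H$, there is an axis-aligned two-class DT with $m_1=O(Q^{10})$ leaves for which every $(1/m_1)$-complete network has size at least $2^{B-1}$ or depth at least $Q^H$.*

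*Proof.* The input dimension of $\mathcal S$ is at most $m_1$, so division by $22\sqrt{m_1}$ maps $\Omega$ into the unit ball. The rescaled input sets have margin $\gamma/(88\sqrt{m_1})$. This is at least $1/m_1$, because $m_1\ge4s\ge(88/\gamma)^2$. Rescaling can be absorbed into the weights and does not affect certification. If the size is less than $2^{B-1}$, Lemmas 5.2 and 5.3 give $L+1\ge2Q^H$. □

*Proof of Theorem 1.1.* The upper bound is Theorem 4.4. For the lower bounds, choose $Q=\Theta(m^{1/10})$ so that $m_1\le m$. A δ-complete network with $\delta\le1/m$ is then $(1/m_1)$-complete.

Taking $B=\lceil(\log_2m)^2\rceil$ and $H=\lfloor\log Q/\log B\rfloor$ gives

$$N\ge\min\{2^{B-1},Q^H\}=m^{\Omega(\log m/\log\log m)}.$$

For the second claim, take $H=\lceil11C\rceil$ and $B=\lfloor Q^{1/H}\rfloor$. Then $Q^H>m^C$ for large $m$, so depth at most $m^C$ forces $N\ge2^{B-1}$. □

## 6 CONCLUSION

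A tree with $m$ leaves can be imitated by $O(m)$ neurons in four layers. Making its robust properties provable by the triangle relaxation takes $m^{\Theta(\log m/\log\log m)}$ neurons in the worst case. At fixed or polynomial depth, the cost is at least stretched exponential. The lower bounds apply to every network, whether it is obtained by a structural conversion or by training.

**Limitations and future work.** The lower bound uses polytopes described by linear input constraints. The optimal size for oblique trees when only boxes must be certified remains open. The lower bound also does not cover multi-neuron relaxations or branch-and-bound, which can follow the splits of the tree directly. Finally, we have not determined the constant in the exponent, or the dependence on margins smaller than every inverse polynomial.

## A PROOFS OF LEMMAS 4.1, 4.2 AND 4.3

*Proof of Lemma 4.1.* If the hyperplane of a node misses the ball of radius 2, replace the node by the child subtree that all points of this ball visit. The decisions on this ball are unchanged, and the remaining predicates have absolute value at most 4 on it.

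Bang's (1951) theorem states that slabs covering a Euclidean unit ball have total width at least 2. There are fewer than $m$ predicates, so some vector $d$ with $\|d\|\le1$ satisfies $|\langle\nabla p^u,d\rangle|\ge1/m$ for every $u$. Call the child on the side toward which $d$ points the *upper* child.

Number the leaves consecutively from 1 so that, at each node, those below the lower child precede those below the upper child. Give the $i$-th leaf $v$ the value $t_v=i\delta/m$. Give a node $u$ the value $t_u=(i+\frac12)\delta/m$, where $i$ is the last number below its lower child. Obtain $\mathcal S'$ by replacing $p^u(x)$ with $p^u(x+t_ud)$.

Let $\ell$ be the original literal of a leaf $v$ at an ancestor $u$. Moving from $x+t_ud$ to $x+t_vd$ decreases $\ell$ by at least $\delta/(2m^2)=2\tau$. If $v$ is τ-valid at $x$ in $\mathcal S'$, all its original literals are therefore negative at $x'=x+t_vd$. Hence $x'$ reaches $v$, and $\|x'-x\|\le\delta$. □

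*Proof of Lemma 4.2.* Set $B=\max\{4,\lceil(\log_2m)^{1/4}\rceil\}$ and $\Gamma=2^{B^2}$. All functions are evaluated at $x$. The correctness claims below assume accurate answers, while the query counts hold for arbitrary answers.

**A list problem.** We are given affine functions $q_1,\dots,q_n$ of absolute value at most 4, with $q_n\equiv0$, divided into $k$ consecutive groups. The task is to find a position $t$ such that $q_t\ge-\tau$ and all functions in groups preceding that of $t$ are at most $\tau$. We use two methods.

The *first method* makes one query, with at most $(n+1)^k$ members. A member is a sum that takes from each group either one function or nothing. If an accurate answer takes nothing from a group, all functions of that group are at most $\tau$. If it takes $q_t$, then $q_t\ge-\tau$. Output the first position taken, or $n$ if there is none.

The *second method* maintains group indices $a\le b$ and a number $U$ such that:

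- all functions in groups before $a$ are at most $\tau$;
- a recorded function in group $b$ is at least $-\tau$;
- all functions in groups $a,\dots,b-1$ are at most $U$.

Initially $a=1$, $b=k$, $U=4$, and $q_n$ is recorded. Once $a=b$ or $U\le\tau$, the recorded position is a solution.

Otherwise, divide the groups $a,\dots,b-1$ into at most $B$ consecutive blocks $I_1,I_2,\dots$ of at most $\lceil(b-a)/B\rceil$ groups each. With $\rho=2(4/\tau)^{1/B}$, query zero together with all functions $\rho^{B-i}q$ for $q$ in $I_i$. If the answer is zero, set $a=b$. If it is $\rho^{B-i}q$, then $q\ge-\tau$, and every function in an earlier block is at most $(U+\tau)/\rho\le2U/\rho$. In that case, make a second query consisting of zero and the unweighted functions of $I_1,\dots,I_{i-1}$.

- If the answer is zero, let $a$ be the first group of $I_i$, let $b$ be the group of $q$, and record $q$. This divides $b-a$ by at least $B$.
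- If the answer is a function $q'$, let $b$ be its group, record $q'$, and replace $U$ by $2U/\rho$.

Both cases preserve the invariants. The second occurs at most $B$ times, because $4(2/\rho)^B=\tau$. The method thus makes $O(B+\log k/\log B)$ queries, each with at most $n+1$ members.

**Reducing a tree.** Let the current tree have $n'>G$ leaves, where $G\ge4$ is an integer. We reduce the search for a τ-valid leaf to three tasks: the same search in a tree with at most $G$ leaves, a list problem with at most $G$ groups, and the same search in a tree with at most $2n'/G$ leaves.

Call a node *heavy* if it has more than $n'/G$ leaves below it. The heavy nodes form a subtree with fewer than $G$ terminal nodes. Contracting its nodes with exactly one heavy child gives a DT with fewer than $G$ leaves. Find a τ-valid leaf $w$ of this DT. On the original path to $w$, the literals at nodes with two heavy children are now known to be at most $\tau$.

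Every other proper ancestor of $w$ has one child that is not heavy, which we call its *exit*. At $w$, neither child is heavy, and we choose one as its exit. List the predicates of these nodes in path order, signed so that a positive value leads to the exit. Append the zero function, whose exit is the other child of $w$. The list has length at most $n'$, and each exit has at most $n'/G$ leaves.

Form consecutive groups, closing a group as soon as its exits contain at least $n'/G$ leaves in total. There are at most $G$ groups, each with at most $2n'/G$ leaves. Let $t$ solve this list problem.

Now form the tree that tests the positions preceding $t$ in its group, keeps their exit subtrees, and ends with the exit subtree of $t$. It has at most $2n'/G$ leaves. A τ-valid leaf of this tree is τ-valid in the original tree. Indeed, each omitted literal belongs to a node with two heavy children, belongs to an earlier group, or equals $-q_t$.

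**Counting queries.** A tree with at most $B$ leaves needs one query, consisting of all signed sums of its predicates. In an accurate answer, each signed predicate is at least $-\tau/2$. Following the signs therefore leads to a τ-valid leaf.

For a tree with at most $\Gamma$ leaves, apply the reduction repeatedly with $G=B$ and the first list method. This takes $O(\log\Gamma/\log B)=O(B^2/\log B)$ queries. Each has at most $(\Gamma+1)^B=m^{O(1)}$ members.

For $\mathcal S'$, apply the reduction repeatedly with $G=\Gamma$, using the preceding strategy and the second list method. There are $O(\log m/B^2)$ stages of $O(B^2/\log B)$ queries each. The total is $O(\log m/\log\log m)$. Every queried function has absolute value at most $4\max\{B,\rho^B\}=(m/\tau)^{O(1)}$. □

*Proof of Lemma 4.3.* Pad the strategy with queries $\{0\}$ so that all answer sequences have the same length $D$. Let $W\ge1$ bound all queried functions in absolute value, and put $\Lambda=8W/\tau$. If $\pi$ selects the functions $q_1,\dots,q_D$, define

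$$F_\pi=\frac4\tau\sum_{i=1}^D\Lambda^{D-i}q_i.$$

The bounds on $|\Pi|$ and $J$ follow from Lemma 4.2.

Let $\{x\}$ be δ-robust for $c$, and let $c(\pi)\ne c$. By Lemma 4.1, the leaf output on $\pi$ is not τ-valid at $x$. Hence some answer of $\pi$, say the $i$-th, is inaccurate. Keep the earlier answers, replace this one by a maximizer, and complete the sequence arbitrarily to obtain $\pi'$. Then

$$F_{\pi'}(x)-F_\pi(x)\ge\frac4\tau\Lambda^{D-i}\Big(\tau-\frac{2W}{\Lambda-1}\Big)\ge2.\qquad\square$$

## B PROOF OF LEMMA 5.2

We use the following inequality (Talagrand, 1995, Section 2.1). If a subset $W$ of a product of $s$ probability spaces has measure $\rho>0$, then a random point has Hamming distance at least $t$ from $W$ with probability at most $\rho^{-1}\exp(-t^2/s)$.

For $r\le L$, the *tests of round $r$* are $z_j$ and $-z_j$, for all neurons $j$ in layer $r$. The only test of round $L+1$ is $y_1-y_2$. There are $M=2N+1<2^B$ tests. For a test $\varphi$ of round $r$, let

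$$\lambda_\varphi(a)=\min_{C^{r-1}(X_a)}\varphi.$$

**Common bounds.** Process the tests in order of their rounds, starting with all of $\mathbb Z_\nu^s$ available. For a test $\varphi$, let $W_\varphi$ consist of the $\lfloor\nu^s/M\rfloor$ available indices $a$ with the largest values of $\lambda_\varphi(a)$. Let $\theta_\varphi$ be the smallest of these values, and make $W_\varphi$ unavailable. Since $\nu^s\ge M$, each $W_\varphi$ has density at least $1/(2M)$. Every $a\in W_\varphi$ satisfies

$$\lambda_\varphi(a)\ge\theta_\varphi,\qquad\lambda_\psi(a)\le\theta_\psi\ \text{ for every earlier test }\psi.\tag{7}$$

For a neuron $j$, put $I_j=[\theta_{z_j},-\theta_{-z_j}]$, which may be empty. Suppose that $\varphi$ has round $r$ and $a\in W_\varphi$. By Equation 7, the interval $[l_j,u_j]$ computed for $X_a$ contains $I_j$ for every neuron $j$ in a layer before $r$.

**Dual certificates.** Fix such $\varphi$ and $a$. Let $P_a$ be the polytope of states $\xi^{r-1}$ that have input in $\Omega$ and satisfy the triangle constraints computed for $X_a$. Then $C^{r-1}(X_a)$ is the nonempty subset of $P_a$ on which all $G_{a,v}$ are nonnegative. Linear programming duality and Equation 7 give multipliers $\mu_v(a)\ge0$ with

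$$\varphi-\theta_\varphi\ \ge\ \sum_v\mu_v(a)\,G_{a,v}\qquad\text{on }P_a.\tag{8}$$

By the pigeonhole principle, there are a leaf $v_\varphi$ and a set $W'_\varphi\subseteq W_\varphi$ of density at least $1/(2Mm_0)$ in $\mathbb Z_\nu^s$ such that $v_\varphi$ has a largest multiplier for every $a\in W'_\varphi$.

**Choice of $b$.** We claim that some $b\in\mathbb Z_\nu^s$ has the following property. For every test $\varphi$ and every $k\in\mathbb Z_\nu$, the vector $b+(k,\dots,k)$ is within Hamming distance $\gamma s/44$ of $W'_\varphi$.

For uniform $b$, each of these vectors is uniform. By concentration and Equation 4, the property fails with probability at most

$$M\nu\cdot2Mm_0\cdot\exp\big(-(\gamma/44)^2s\big)\le M^2\exp(-2B)<1.$$

Fix $b$ with this property.

**Construction of the cuts.** We construct polytopes $D_r\subseteq K$ and affine maps $\Psi_r$ from $\omega$ to states. For every $\omega\in D_r$, they will satisfy:

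1. $\Psi_r(\omega)\in C^r(Y_b)$;
2. at $\Psi_r(\omega)$, we have $(z_j,h_j)\in T[I_j]$ for every neuron $j$ in the first $r$ layers.

Start with $D_0=K$ and the parametrization $\Psi_0$ of $Y_b$ in Equation 6. Given $D_{r-1}$ and $\Psi_{r-1}$, set

$$D_r=\{\omega\in D_{r-1}:\ \varphi(\Psi_{r-1}(\omega))\ge\theta_\varphi\text{ for all tests }\varphi\text{ of round }r\}.\tag{9}$$

Stop if $D_r$ is empty. Otherwise, if $r\le L$, consider a neuron $j$ in layer $r$, and let $[l,u]$ be the range of $z_j\circ\Psi_{r-1}$ on $D_r$. By property 1, this interval lies in the interval computed for $Y_b$. By Equation 9, it also lies in $I_j$.

Choose an affine function that agrees with $\alpha$ at $l$ and $u$, and define $h_j$ by composing it with $z_j\circ\Psi_{r-1}$. On $D_r$, the pair $(z_j,h_j)$ then lies in $T[l,u]$. Appending these coordinates to $\Psi_{r-1}$ gives an affine map $\Psi_r$ with both properties.

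For the final test $\varphi=y_1-y_2$, certification of all $X_a$ gives $\theta_\varphi>0$. Certification of $Y_b$ gives $\varphi\circ\Psi_L<0$ on $D_L$. The construction therefore reaches the empty set by round $L+1$.

**Validity of the cuts.** Assign the leaf $v_\varphi$ to the cut of a test $\varphi$ of round $r$. Suppose that some literal of $v_\varphi$ is at least $\varepsilon$ at $\omega\in D_{r-1}$, and let $k$ index this leaf–literal pair. Choose $a\in W'_\varphi$ with $a_i-b_i=k$ for all but at most $\gamma s/44$ indices $i$. All functions $\ell_{v,k'}$ lie in $[-22,22]$ on $K$, so Equations 5 and 6 give

$$G_{a,v}(\Psi_0(\omega))\ge\ell_{v,k}(\omega)-2\gamma\qquad\text{for every }v.$$

Here $\ell_{v,k}=0$ unless $v=v_\varphi$. The state $\Psi_{r-1}(\omega)$ lies in $P_a$, by property 2 and because the intervals computed for $X_a$ in earlier layers contain the $I_j$. Equation 8 now yields

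$$\varphi(\Psi_{r-1}(\omega))-\theta_\varphi\ \ge\ \mu_{v_\varphi}(a)\,\varepsilon-2\gamma\sum_v\mu_v(a)\ \ge\ \mu_{v_\varphi}(a)\,(\varepsilon-2\gamma m_0)=0.$$

Thus the cuts form a peeling. □

The proof needs strict certification for only one of the two classes. It therefore also applies when ties are resolved in favor of a fixed class.

## C PROOF OF LEMMA 5.3

Let $Z=[-1,1]^V$. A point $\zeta\in Z$ is *centered on* a node $w$ of $\mathcal B$ if $\zeta_u=2i\varepsilon$ for every proper ancestor $u$ of $w$, where $i$ is the child of $u$ leading to $w$. If $\zeta$ is centered on a leaf, every other leaf has a literal that is at least $\varepsilon$ at $\zeta$.

We first show that a maximum of few affine functions cannot separate the leaves with a large gap.

**Lemma C.1.** *Let $\Phi$ be the maximum of a nonempty family $\mathcal F$ of fewer than $2^B$ affine functions on $Z$, each with $\|\nabla f\|_1\le1/13$. Then some $f\in\mathcal F$ satisfies $\Phi-f\le Q^{-H}/13$ at two points centered on distinct leaves.*

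*Proof.* Put $\sigma=2B\varepsilon=1/(2Q)$. Call an internal node $w$ *Δ-flat* if, for every assignment $y$ of values in $[-1,1]$ to its proper internal descendants, there is $f\in\mathcal F$ with the following property. For every $t\in[-\sigma,\sigma]$, some $\zeta\in Z$ is centered on $w$, extends $y$, and satisfies

$$\zeta_w=t,\qquad\Phi(\zeta)-f(\zeta)\le\Delta.$$

The root is $1/(13Q)$-flat. Indeed, given $y$, choose $f$ attaining $\Phi$ when the root coordinate is zero. Moving this coordinate by at most $\sigma$ increases $\Phi-f$ by at most $2\sigma/13$.

Suppose that $w$ is Δ-flat and its children $w_1,\dots,w_B$ are internal. We show that some child is $(\Delta/Q)$-flat. Assume otherwise, and choose for each $w_i$ an assignment $y^i$ for which the condition fails.

Combine these assignments with each of the $2^B$ choices of values $\pm1$ at $w_1,\dots,w_B$. Flatness of $w$ supplies a function for each choice. Two choices receive the same function $f$, and they differ at some $w_i$. Taking $t=2i\varepsilon$ gives two points $\zeta^+$ and $\zeta^-$. Both are centered on $w_i$, extend $y^i$ and satisfy $\Phi-f\le\Delta$, and their values at $w_i$ are $+1$ and $-1$.

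Parametrize the segment between them as $\zeta(t)$, where $t\in[-1,1]$ is the value at $w_i$. Every point of the segment is centered on $w_i$ and extends $y^i$. Let $f'$ attain $\Phi$ at $\zeta(0)$. The affine function $f'-f$ is nonnegative at the midpoint and at most $\Delta$ at both endpoints, so it is at least $-\Delta$ at both endpoints. Hence $\Phi-f'$ is at most $2\Delta$ at the endpoints and zero at the midpoint. By convexity,

$$\Phi(\zeta(t))-f'(\zeta(t))\le2|t|\Delta\le\Delta/Q\qquad\text{for }|t|\le\sigma.$$

This contradicts the choice of $y^i$.

Consequently, some node on the last internal level is $(Q^{-H}/13)$-flat. The values $t=2\varepsilon$ and $t=4\varepsilon$ give the required points. □

*Proof of Lemma 5.3.* Consider a peeling with $R$ rounds and fewer than $2^B$ cuts.

**Two families of points.** For $t\in[0,1/3]$, $\zeta\in Z$ and $y\in[-21,21]^V$, define points of $K$ by

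$$\omega_{\rm left}(t,\zeta,y)=\big(-1+\tfrac32t,\ \zeta,\ (1-t)y\big),\qquad\omega_{\rm right}(t,\zeta,y)=\big(1-\tfrac32t,\ (1-t)y,\ \zeta\big).$$

Their first coordinates are at most $-1/2$ and at least $1/2$, respectively. A cut assigned to a leaf on one side of the root therefore removes no remaining point of the opposite family.

We maintain functions $\Phi^r_{\rm left}$ and $\Phi^r_{\rm right}$ on $Z$, initially zero, such that

$$\omega_{\rm left}(t,\zeta,y)\in D_r\quad\text{for all }y\text{ whenever }\Phi^r_{\rm left}(\zeta)\le t\le1/3,\tag{10}$$

and symmetrically on the right. Each function is the maximum of zero and some recorded affine functions. We continue as long as both are at most $1/3$ on all of $Z$.

**Effect of one cut.** Let $A\ge0$ be a cut of round $r$ assigned to a left leaf $v$. The right case is symmetric. The points $\omega_{\rm right}(1/3,0,y)$ lie in $D_{r-1}$ and satisfy this cut. Thus

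$$A(1/2,\zeta,0)\ge0\qquad\text{for all }\zeta\in[-14,14]^V.\tag{11}$$

Since $\omega_{\rm left}(t,\zeta,y)=(1/2,\zeta,0)+(1-t)(-3/2,0,y)$, there is a constant $\beta$ such that

$$\min_yA(\omega_{\rm left}(t,\zeta,y))=A(1/2,\zeta,0)-(1-t)\beta.$$

If $\beta\le0$, the cut removes no point of the left family. Otherwise, put $f(\zeta)=1-A(1/2,\zeta,0)/\beta$. The cut holds for all $y$ exactly when $t\ge f(\zeta)$. If $f\le0$ on $Z$, it again removes no point of the left family.

In the remaining case, record $f$ together with its round $r_f=r$ and its leaf $v_f=v$. Equation 11 gives $f(0)+14\|\nabla f\|_1\le1$. Since $f$ is positive somewhere on $Z$, we also have $f(0)+\|\nabla f\|_1>0$. Therefore

$$\|\nabla f\|_1<1/13.\tag{12}$$

If $\zeta$ is centered on a leaf other than $v_f$, the points $\omega_{\rm left}(\Phi^{r-1}_{\rm left}(\zeta),\zeta,y)$ lie in $D_{r-1}$ and must satisfy the cut. Hence

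$$f(\zeta)\le\Phi^{r-1}_{\rm left}(\zeta).\tag{13}$$

Let $\Phi^r_{\rm left}$ be the maximum of $\Phi^{r-1}_{\rm left}$ and all functions recorded on the left in round $r$. This preserves Equation 10.

**Counting rounds.** Since $D_R$ is empty, one of the two functions eventually exceeds $1/3$ somewhere. Consider the first round in which this happens, say on the left. Some recorded function then exceeds $1/3$ at a point of $Z$. By Equation 12, it exceeds $1/3-2/13>1/6$ on all of $Z$.

Put $\eta=1/(6R)$. For each function $f$ recorded on the left up to this round, let $\tilde f=f-r_f\eta$, and let $\Phi$ be the maximum of the functions $\tilde f$. Then $\Phi>0$ on $Z$. If $\zeta$ is centered on a leaf other than $v_f$, Equation 13 gives

$$\tilde f(\zeta)\le\max\Big\{0,\ \max_{r_{f'}<r_f}\tilde f'(\zeta)\Big\}-\eta\le\Phi(\zeta)-\eta.$$

By Lemma C.1, some $\tilde f$ is within $Q^{-H}/13$ of $\Phi$ at points centered on two distinct leaves. At least one of these leaves differs from $v_f$. Thus $1/(6R)\le Q^{-H}/13$, which gives $R\ge2Q^H$. □
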